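\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Conjecture}{Conjecture}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bU}{\mathbb U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{Complexity dependent bounds under heavy-tailed noise:\\
what polynomial time can and cannot achieve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized regression with bounded features, an arbitrary design and a
noise that may have no moment. For kernel methods, we construct a
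polynomial-time estimator that satisfies the oracle inequality known for kernel
ridge regression with Gaussian noise, with a quantile of the noise in place of
its standard deviation. It needs no Bernstein, small-ball or norm equivalence
condition, it allows an unbounded and misspecified target, and it tolerates
adversarial outliers. It alternates between a weighted empirical risk
minimization and a semidefinite program that learns the weights. No support
vector machine with an even convex loss has this guarantee. For $\ell_1$ and
elastic net balls the answer is the opposite. The Gaussian rate remains
attainable, but under the planted clique conjecture the best polynomial-time
rate is governed by the truncated variance of the noise. We determine this rate,
up to subpolynomial factors, for a family of noises that includes Cauchy,
Student and contaminated normal laws.

\smallskip\noindent\textbf{Keywords:} kernel methods, heavy-tailed noise,
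Bernstein condition, semidefinite programming, elastic net, planted clique.
\end{abstract}

\section{Introduction}

Kernel ridge regression is popular because it is both easy to compute and
statistically optimal. Let $K$ be a kernel with $K(x,x)\le 1$, let $\cH$ be its
Reproducing Kernel Hilbert Space (RKHS), assumed separable, and let
\[
Y_i=f^*(X_i)+W_i,\qquad i=1,\dots,N .
\]
If the noise is Gaussian with variance $\sigma^2$, the expected in-sample
squared error of kernel ridge regression is at most
\begin{equation}\label{eq:krr}
\min_{g\in\cH}\big\{\|g-f^*\|_N^2+\lambda\|g\|_\cH^2\big\}
+\frac{\sigma^2\hat d_\lambda}{N},
\qquad \hat d_\lambda=\tr\big(\mathbf K(\mathbf K+N\lambda)^{-1}\big),
\end{equation}
where $\mathbf K$ is the Gram matrix and $\|f\|_N^2=N^{-1}\sum_i f(X_i)^2$. This
holds for every design, however large the signal is compared with the noise.

When $W$ has no moment, the usual remedy is the Regularized Empirical Risk
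Minimizer (RERM)
\begin{equation}\label{eq:svm}
\argmin_{f\in\cH}\ \frac1N\sum_{i=1}^N\rho\big(Y_i-f(X_i)\big)+\lambda\|f\|_\cH^2
\end{equation}
with a convex Lipschitz loss $\rho$. Chinot \cite{chinot}, building on
\cite{acl,cll}, showed that with the absolute loss it has the Gaussian rate in
$N$ under Cauchy noise, for any design. The dependence on the complexity
$R=\|f^*\|_\cH$ is not the Gaussian one. The analysis uses a local Bernstein
condition, whose constant is the inverse of the smallest value of the noise
density on an interval of length of order $R$. For Cauchy noise this constant is
of order $R^2$. For the elastic net, \cite{chinot} avoids the difficulty by
assuming a norm equivalence on the design.

It is natural to ask whether this loss comes from the proof, from the estimator
or from the problem. The answer depends on the regularization function.

\begin{Theorem}[Informal]\label{thm:informal}
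Let $W$ be a standard Cauchy variable, let the design be arbitrary and let
$R\ge3$. We measure the squared $L_2$ error and ignore subpolynomial factors.
\begin{enumerate}
\item If $\|f^*\|_\cH\le R$, a polynomial-time estimator has the Gaussian rate
$R/\sqrt N+R^2/N$. It is consistent as soon as $N\gg R^2$. The estimator
\eqref{eq:svm} needs $N>R^{5/2}$ with any even convex loss, and $N>R^3$ with the
absolute loss.
\item If $f^*=\langle t^*,\cdot\rangle$ with $\|t^*\|_1\le R$ and
$\|X\|_\infty\le1$, the rate $R/\sqrt N+R^2/N$ is still attainable. Under the
planted clique conjecture, the best polynomial-time rate is
$R^{3/2}/\sqrt N+R^2/N$.
\end{enumerate}
\end{Theorem}

Our upper bounds are not specific to the Cauchy law. We use the following two
assumptions.

\begin{Assumption}\label{ass:loss}
The loss $\ell:\R\to\R$ is convex and $1$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{ass:noise}
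There are $\sigma>0$ and $A\ge1$ such that, conditionally on $X_1,\dots,X_N$,
the $W_i$ are independent, $\bP(|W_i|>\sigma)\le1/4$, and for all $z\in\R$
\[
A^{-1}m(z)\le\E\big[\ell(W_i+z)-\ell(W_i)\big]\le A\,m(z),
\qquad\text{where } m(z)=\min(z^2/\sigma,|z|).
\]
\end{Assumption}

A Bernstein condition ties together the noise, the class and the design.
Assumption~\ref{ass:noise} involves only the noise and the loss, and it asks for
curvature only at the scale of the noise. Given independence and
$\bP(|W_i|>\sigma)\le1/4$, it holds in the following cases
(Lemma~\ref{lem:examples}).
\begin{itemize}
\item The \textbf{Huber loss}, $\ell(z)=z^2/(4\sigma)$ for $|z|\le2\sigma$ and
$\ell(z)=|z|-\sigma$ otherwise, with \textbf{any symmetric noise}. Here $A=6$.
For the standard Cauchy law one can take $\sigma=3$.
\item The \textbf{quantile loss}, when the corresponding quantile of $W_i$ is
$0$ and $W_i$ has a density between $c_1/\sigma$ and $c_2/\sigma$ on
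$[-\sigma,\sigma]$. Here $A$ depends on $c_1$ and $c_2$ only.
\end{itemize}

Robust kernel regression has a large literature. Besides \cite{acl,chinot}, see
\cite{sc} for the quantile loss, \cite{wbk} for the non-convex Cauchy loss,
\cite{kal} for general M-estimators and \cite{mmmg} for least squares under
finitely many moments. To our knowledge, none of these works gives
\eqref{eq:krr} for a noise without moments and with a constant independent of
the size of $f^*$. In linear regression with symmetric noise, efficient and
optimal estimators are known for well-spread designs \cite{dns,cd}, and slower
rates are known without distributional assumptions \cite{dkpt}. Compton and
Schramm \cite{cs} recently found a noiseless linear model where an efficient
algorithm beats convex M-estimators.

The closest algorithmic idea is due to Chen, Koehler, Moitra and Yau
\cite{ckmy}. They alternate least squares with a semidefinite program, which
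discards a set of observations having small covariance in every direction. Their
corruptions are arbitrary, so their bound has a term that does not vanish with
$N$. We use the same spectral property of a random set of outliers, but for a
different purpose. Our program \emph{increases} the weight of a Lipschitz loss
where the current error is large. Alternating semidefinite programs with descent
steps is also familiar from robust mean estimation \cite{cfb,hop}.

Our lower bound follows the approach to computational limits initiated by
Berthet and Rigollet \cite{br}. Gaps have been found for sparse regression with
adversarial corruptions \cite{bb} or ill-conditioned designs \cite{bdt}, for
robust matrix decomposition \cite{ychen}, and for noiseless regression with a
vanishing proportion of inliers \cite{dgklp}. In our setting there is no
adversary, the noise is independent of the design, its law is known, and the
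same problem has no gap under Gaussian noise.

The \textbf{contributions of this paper} are as follows.
\begin{itemize}
\item We give a polynomial-time estimator satisfying \eqref{eq:krr}, up to a
constant, for $\log^3N/N\lesssim\lambda\le1$. It has exponential confidence and
tolerates adversarial outliers. For bounded kernels, it thus offers the
robustness of the minmax median-of-means estimators of \cite{chinot}, whose
computation is left open there.
\item We show that no even convex loss in \eqref{eq:svm} achieves this.
\item We identify the polynomial-time rate over $\ell_1$ balls. The lower bound
is conditional on the planted clique conjecture. All our other results are
unconditional.
\end{itemize}

Section~\ref{sec:kernel} treats kernel methods and Section~\ref{sec:l1} treats
$\ell_1$ balls. Section~\ref{sec:app} gives explicit rates. The proofs are in
Appendices~\ref{app:main} to~\ref{app:supp}.

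\paragraph{Notations.} We write $\mu$ for the law of $X$ and $L_2$ for
$L_2(\mu)$, and we assume $N\ge3$. The letters $c,C$ denote positive constants
that may change from line to line. Unless otherwise stated, they depend at most
on $A$.

\section{Kernel regression with learned weights}\label{sec:kernel}

We allow an adversary, who sees the whole sample, to replace at most $N_o$ pairs
$(X_i,Y_i)$ by arbitrary pairs. The observed data are denoted
$(\tilde X_i,\tilde Y_i)_{i\le N}$. The quantities $\|\cdot\|_N$ and
$\hat d_\lambda$ always refer to the original inputs. The estimator uses the
norm
\[
\|f\|_\lambda^2=\frac1N\sum_{i=1}^Nf(\tilde X_i)^2+\lambda\|f\|_\cH^2 .
\]
For a finite family $V=(v_j)$ in $\cH$, let
\[
q_V=\sum_jv_j^2,\qquad T(V)=\sum_j\|v_j\|_\lambda^2 .
\]
We start from $\hat f_0=0$ and obtain $\hat f_{t+1}$ from $\hat f_t$ in two
steps.

\medskip\noindent\textbf{Step 1 (weights).} Let
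$s_i=(|\tilde Y_i-\hat f_t(\tilde X_i)|-\sigma)_+^2$. Find a family $V$ that
maximizes
\begin{equation}\label{eq:sdp}
\frac1N\sum_{i=1}^N\min\big(q_V(\tilde X_i),s_i\big)-\frac25\,T(V),
\end{equation}
and set $\tau_i=\sigma+q_V(\tilde X_i)^{1/2}$.

\medskip\noindent\textbf{Step 2 (weighted RERM).} Let $\hat f_{t+1}$ minimize
over $f\in\cH$
\begin{equation}\label{eq:rerm}
\frac1N\sum_{i=1}^N\tau_i\,\ell\big(\tilde Y_i-f(\tilde X_i)\big)
+\lambda\|f\|_\cH^2+\|f-\hat f_t\|_\lambda^2 .
\end{equation}

Both problems need only be solved up to an additive error $\sigma^2/N$ in the
objective. By the representer argument, all functions can be taken in the span
of the $K(\tilde X_i,\cdot)$. Let $\tilde{\mathbf K}$ be the observed Gram
matrix, let $a_j$ be the vector of coefficients of $v_j$, and put
$Q=\sum_ja_ja_j^\top$. Then
\[
q_V(\tilde X_i)=(\tilde{\mathbf K}Q\tilde{\mathbf K})_{ii},\qquad
T(V)=N^{-1}\tr(\tilde{\mathbf K}Q\tilde{\mathbf K})+\lambda\tr(\tilde{\mathbf K}Q).
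\]
Hence Step 1 is a semidefinite program in the $N\times N$ matrix $Q\succeq0$,
and Step 2 is a convex program in $N$ variables. For the Huber and quantile
losses, both can be solved in time polynomial in $N$ and in the size of the
input.

\begin{Theorem}\label{thm:main}
Grant Assumptions~\ref{ass:loss} and~\ref{ass:noise}. There are constants
$C_0,C$, depending only on $A$, such that the following holds. Let $u\ge1$,
$t\ge C_0\log N$ and
\begin{equation}\label{eq:lambda}
C_0\,\frac{\log^3N+u+N_o}{N}\le\lambda\le1 .
\end{equation}
Fix the inputs $X_1,\dots,X_N$ and a function $g\in\cH$, and put
\[
r^2=\|g-f^*\|_N^2+\lambda\|g\|_\cH^2+\sigma^2\,\frac{\hat d_\lambda+u+N_o}{N}.
\]
With probability at least $1-e^{-u}$,
\[
\|\hat f_t-f^*\|_N^2+\lambda\|\hat f_t\|_\cH^2\le C r^2 .
\]
\end{Theorem}

The function $f^*$ is arbitrary, and the best choice of $g$ gives
\eqref{eq:krr}. For a random design, let $(\lambda_k)$ be the eigenvalues of the
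integral operator $T_K$ on $L_2$, and let
$d_\lambda=\sum_k\min(1,\lambda_k/\lambda)$.

\begin{Theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, let the $X_i$ be i.i.d.\ with any law
$\mu$. For each $g\in\cH$, with probability at least $1-3e^{-u}$,
\[
\|\hat f_t-f^*\|_{L_2}^2\le C\Big(\|g-f^*\|_{L_2}^2+\|g-f^*\|_N^2
+\lambda\|g\|_\cH^2+\sigma^2\,\frac{d_\lambda+u+N_o}{N}\Big).
\]
\end{Theorem}

The second term has the first one as its expectation, and both vanish if
$g=f^*\in\cH$. The next result shows that one cannot dispense with the weights
by tuning the loss and $\lambda$, even with full knowledge of the distribution.

\begin{Proposition}\label{prop:svm}
Let $W$ be standard Cauchy and independent of $X$, let $R\ge1$ and
$N\le R^{5/2}$. There are a kernel with $K(x,x)=1$, a design and a function with
$\|f^*\|_\cH=R$ such that, for every even convex $\rho:\R\to\R$ and every
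$\lambda>0$, the estimator \eqref{eq:svm} satisfies
$\E\|\hat f-f^*\|_{L_2}^2\ge1/100$. For the absolute loss, the same holds
whenever $N\le R^3$.
\end{Proposition}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:main}.} Suppose that
$g=f^*$, and let $h$ be the current error. A Lipschitz loss charges only
$|h(x)|$ for an error $h(x)\gg\sigma$. It therefore overlooks tall and narrow
errors, which may carry most of $\|h\|_{L_2}^2$. The weight $\sigma+|h(x)|$
would restore a quadratic cost, but $h$ is unknown.

Step 1 finds a substitute for it. The points with a large noise form a random
set, so they carry at most a fraction $0.3$ of $\|v\|_\lambda^2$, for every $v$.
This is less than the price $2/5$ in \eqref{eq:sdp}. The program therefore gains
nothing by following the noise, and $T(V)\lesssim\|h\|_\lambda^2$. Conversely,
if the remaining points with $|h|\gg\tau$ carried more than $2/5$ of
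$\|h\|_\lambda^2$, adding a multiple of $h$ to $V$ would increase
\eqref{eq:sdp}. Since $0.3+2/5<1$, a fixed fraction of the error is charged
quadratically, and Step 2 contracts.

The weights depend on the noise, so the stochastic control must be uniform in
$V$. The weighted loss is linear in $\sqrt{q_V}$, and $\sqrt{q_V}$ is an average
of $|v|$ over Gaussian functions $v\in\cH$. It is thus enough to control single
functions $v$, and the semidefinite relaxation costs only a factor
$\pi/2$.\hfill$\blacksquare$

\section{The polynomial-time rate over $\ell_1$ balls}\label{sec:l1}

In this section the data are i.i.d.\ and uncorrupted, and $W$ is independent of
$X$. The design takes values in $[-1,1]^p$ and $f^*=\langle t^*,\cdot\rangle$.
For an estimator $\hat f$, let
\[
\mathcal R(\hat f)=\sup\ \E\|\hat f-f^*\|_{L_2}^2,
\]
where the supremum is over all such designs and all $t^*$ with $\|t^*\|_1\le R$.
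The \textbf{truncated variance} of the noise is
\[
\sigma_R^2=\E\big[W^2\mathbf 1_{|W|\le R}\big].
\]

\begin{Theorem}\label{thm:upper}
\begin{enumerate}
\item Under Assumptions~\ref{ass:loss} and~\ref{ass:noise}, there is an
estimator with
\[
\mathcal R(\hat f)\le C\Big(R\sigma\sqrt{\frac{\log 2p}{N}}
+\frac{R^2\log(2p)\log^3N}{N}\Big).
\]
\item If $W$ is symmetric and $\bP(|W|>R)\le1/4$, there is an estimator,
computed in $O(Np)$ operations, with
\[
\mathcal R(\hat f)\le C\Big(R\sigma_{6R}\sqrt{\frac{\log 2p}{N}}
+\frac{R^2\log 2p}{N}\Big).
\]
\end{enumerate}
\end{Theorem}

The first estimator is built from pairwise tests, as in \cite{birge,ll}, and
solves a non-convex problem. The second is the exponentiated gradient algorithm
for least squares \cite{kw}, modified to ignore residuals larger than $6R$. It
makes no use of the fact that most of the $W_i$ may be far smaller than
$\sigma_R$. We show that no efficient method can profit from this fact.

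\begin{Assumption}\label{ass:mixture}
The noise has an even, continuous and positive density $\varphi$, the map
$z\mapsto\log\varphi(\sqrt z)$ is convex and non-increasing on $[0,\infty)$, and
$R\varphi(0)\le N^b$.
\end{Assumption}

A mixture of log-linear functions is log-convex. Hence the shape condition holds
for every Gaussian scale mixture with a bounded density, including the Cauchy,
Student, symmetric stable, Laplace and contaminated normal laws. The last
condition only says that the signal-to-noise ratio is at most polynomial.

\begin{Conjecture}[Planted clique]\label{conj:pc}
Let $\delta>0$ and $k_n\le n^{1/2-\delta}$. For every family of Boolean circuits
of polynomial size, the acceptance probabilities under the random graph
$G(n,1/2)$, and under the same graph with a clique planted on $k_n$ random
vertices, differ by $o(1)$.
\end{Conjecture}

We call an estimator \emph{polynomial-time} if $\hat f(x)$ is computed by a
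possibly randomized circuit of size polynomial in $N$ and $p$, from binary
encodings of $x$ and of the sample. The circuit may depend on $\varphi$ and $R$,
and $\hat f$ need not be linear.

\begin{Theorem}\label{thm:hard}
Grant Conjecture~\ref{conj:pc}. For all $b,\varepsilon>0$ there is an integer
$k$ with the following property. Let $p=N^{2k}$, and let $R=R_N$ and
$\varphi=\varphi_N$ satisfy Assumption~\ref{ass:mixture}. Then every
polynomial-time estimator satisfies, for all large $N$,
\[
\mathcal R(\hat f)\ge N^{-\varepsilon}\Big(\frac{R\sigma_R}{\sqrt N}+\frac{R^2}{N}\Big).
\]
\end{Theorem}

Since $\varphi$ is unimodal,
$\sigma_{6R}^2=216\int_{-R}^Ry^2\varphi(6y)\,dy\le216\,\sigma_R^2$. So when
$\bP(|W|>R)\le1/4$, Theorem~\ref{thm:hard} matches the second part of
Theorem~\ref{thm:upper} for each individual noise law. It can be read as a
computational analogue of the Gauss--Markov theorem: whatever the shape of the
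noise, a truncated least-squares method is rate-optimal among efficient
estimators.

\section{Applications}\label{sec:app}

\subsection{Application to RKHS}

Suppose that $\lambda_k\le k^{-1/\beta}$ for some $\beta\in(0,1)$, so that
$d_\lambda\le C_\beta\lambda^{-\beta}$. Without any assumption we have
$d_\lambda\le1/\lambda$, which corresponds to $\beta=1$. Let
$\|f^*\|_\cH\le R$. Take for $\lambda$ the larger of
$(\sigma^2/(NR^2))^{1/(1+\beta)}$ and the lower bound in \eqref{eq:lambda}.
Provided $\lambda\le1$, Theorem~\ref{thm:random} with $g=f^*$ gives, with
probability at least $1-3e^{-u}$,
\[
\|\hat f_t-f^*\|_{L_2}^2\le C_{A,\beta}\Big(R^{\frac{2\beta}{1+\beta}}
\Big(\frac{\sigma^2}{N}\Big)^{\frac1{1+\beta}}
+(R^2+\sigma^2)\,\frac{\log^3N+u+N_o}{N}\Big).
\]
The first term is the rate for Gaussian noise \cite{cdv}, with the same
dependence on $N$, $R$ and $\sigma$. A term of order $R^2/N$ is unavoidable,
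because a point of mass $1/N$ where $f^*=\pm R$ is missed with probability at
least $1/4$. Together with Proposition~\ref{prop:svm}, the case $\beta=1$ gives
the first part of Theorem~\ref{thm:informal}.

The result also applies outside $\cH$. Let $f^*=T_K^{s/2}g_0$ with
$\|g_0\|_{L_2}\le1$ and $1-\beta<s\le1$. Expanding in the eigenbasis gives
$\min_g\{\|g-f^*\|_{L_2}^2+\lambda\|g\|_\cH^2\}\le\lambda^s$. Take $N_o=0$ and
$\lambda=N^{-1/(s+\beta)}$. Theorem~\ref{thm:random} and Markov's inequality
yield
\[
\|\hat f_t-f^*\|_{L_2}^2=O_{\bP}\big(N^{-s/(s+\beta)}\big).
\]
This is the rate known for least squares with light tails in this range of $s$
\cite{lrrc}. Here the noise may be Cauchy and $f^*$ may be unbounded.

\subsection{Application to the Lasso and the elastic net}

For the standard Cauchy law,
$\sigma_R^2=(2/\pi)(R-\arctan R)\asymp R$ when $R\ge3$. Theorems~\ref{thm:upper}
and~\ref{thm:hard} then give the second part of Theorem~\ref{thm:informal}, for
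$R$ at most polynomial in $N$. More generally, consider a Student noise with
$\alpha<2$ degrees of freedom and scale $s\ll R$. The first estimator of
Theorem~\ref{thm:upper} has leading term $Rs/\sqrt N$. The best polynomial-time
leading term is larger by a factor $(R/s)^{1-\alpha/2}$.

The gap does not require an infinite variance. For the noise
$0.95\,\mathcal N(0,R^2/N)+0.05\,\mathcal N(0,R^2)$, the minimax rate is $R^2/N$
and the polynomial-time rate is $R^2/\sqrt N$.

Finally, let $\phi(t)=(1-a)\|t\|_1+a\|t\|_2^2$ be the elastic net penalty, with
$a\in(0,1)$ fixed. The set $\{\phi\le R\}$ lies in the $\ell_1$ ball of radius
$R/(1-a)$, so the upper bounds apply to it. The vectors built in the proof of
Theorem~\ref{thm:hard} satisfy $\|t^*\|_2^2\le R^2N^{-2b-4}$. They belong to
$\{\phi\le R\}$ when $R\le N^b$, so the lower bound applies too.

\section{Conclusion}

For kernel methods, a heavy-tailed noise costs nothing in rate, even in
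polynomial time and for an arbitrary design. To achieve this, the weights of the
loss have to be learned. For $\ell_1$ regularization, under the planted clique
conjecture, an efficient estimator must either rely on an assumption on the
design or pay for the truncated variance.

Several questions remain. Our estimator takes $\sigma$ and $\lambda$ as inputs,
and we have not studied adaptation or optimized the constants. We do not know
whether the factor $\log^3N$ in \eqref{eq:lambda} is needed. It would also be
interesting to find the polynomial-time rate over $\ell_q$ balls for $1<q<2$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\cI$ be the set of indices that were not replaced, and put
\[
\cG=\{i\in\cI:|W_i|\le\sigma\},\qquad e=f^*-g,\qquad e_i=e(X_i),\qquad
\eta=10^{-4}/A .
\]
We have $\|e\|_N^2+\sigma^2/N\le r^2$, and \eqref{eq:lambda} implies $N\ge C_0$.
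The constants $C$ below do not depend on $C_0$, which is chosen last. For
$h\in\cH$ we write $h_i=h(\tilde X_i)$ and
\[
D_i(h)=\ell\big(\tilde Y_i-g(\tilde X_i)-h_i\big)-\ell\big(\tilde Y_i-g(\tilde X_i)\big).
\]
Let $\Omega$ be the event that, for all $v,h\in\cH$ with
$\|h\|_\lambda\le N^2r$,
\begin{align}
\frac1N\sum_{i\notin\cG}v_i^2&\le0.3\,\|v\|_\lambda^2,\label{eq:E1}\\
\frac1N\sum_{i=1}^N(\sigma+|v_i|)D_i(h)&\ge
\frac1{AN}\sum_{i\in\cI}(\sigma+|v_i|)\,m(h_i-e_i)
-\eta\big(\|v\|_\lambda^2+\|h\|_\lambda^2\big)-Cr^2.\label{eq:E2}
\end{align}
We first prove the conclusion on $\Omega$, and then bound the probability of
$\Omega$.

\subsection{Deterministic argument}

Fix an iteration. Let $h=\hat f_t-g$, and let $V$ and $(\tau_i)$ be the output
of Step 1. Write $q_i=q_V(\tilde X_i)$ and $T=T(V)$.

\begin{Lemma}\label{lem:weights}
Let $\cC=\{i\in\cG:|h_i|\le4\tau_i\}$. On $\Omega$,
\[
T\le20\|h\|_\lambda^2+20r^2
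\qquad\text{and}\qquad
\frac1N\sum_{i\in\cC}h_i^2+\lambda\|h\|_\cH^2\ge0.3\,\|h\|_\lambda^2-16r^2 .
\]
\end{Lemma}

\begin{proof}
For $i\in\cG$ the residual is $W_i+e_i-h_i$, so $s_i\le(h_i-e_i)^2$. For
$i\notin\cG$ we use $\min(q_i,s_i)\le q_i$ and apply \eqref{eq:E1} to each
$v_j$. The empty family has value $0$ in \eqref{eq:sdp}, so
\[
-\sigma^2/N\le2\|h\|_\lambda^2+2\|e\|_N^2+0.3\,T-0.4\,T .
\]
This gives the first claim.

Let $\cC'=\{i\in\cG:|h_i|>4\tau_i,\ |h_i|>4|e_i|\}$. For $i\in\cC'$ we have
$2\sigma+\sqrt{q_i}\le2\tau_i\le|h_i|/2$. Therefore
\[
\sqrt{s_i}\ge|h_i|-|e_i|-2\sigma\ge\sqrt{q_i}+|h_i|/4,
\]
and $s_i\ge q_i+h_i^2/16$. Adding $h/4$ to the family $V$ thus increases the
first term of \eqref{eq:sdp} by at least $(16N)^{-1}\sum_{\cC'}h_i^2$. It
increases $T$ by $\|h\|_\lambda^2/16$. Since $V$ is optimal up to $\sigma^2/N$,
\[
\frac1N\sum_{i\in\cC'}h_i^2\le0.4\,\|h\|_\lambda^2+16\sigma^2/N .
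\]
The indices of $\cG\setminus(\cC\cup\cC')$ contribute at most $16\|e\|_N^2$ to
$N^{-1}\sum_ih_i^2$. Those outside $\cG$ contribute at most
$0.3\|h\|_\lambda^2$, by \eqref{eq:E1}. Subtracting these three contributions
from $\|h\|_\lambda^2$ gives the second claim.
\end{proof}

\begin{Lemma}\label{lem:contract}
On $\Omega$, if $\|h\|_\lambda\le Nr$, then
\[
\|\hat f_{t+1}-g\|_\lambda\le\Big(1-\frac1{200A}\Big)\|h\|_\lambda+Cr .
\]
\end{Lemma}

\begin{proof}
Let $g+h'$ be the exact minimizer of \eqref{eq:rerm}. By strong convexity, the
value of \eqref{eq:rerm} at $g+h'+v$ exceeds the minimum by at least
$\lambda\|v\|_\cH^2+\|v\|_\lambda^2$. In particular
$\|\hat f_{t+1}-g-h'\|_\lambda\le\sigma/\sqrt N\le r$, so it suffices to bound
$\|h'\|_\lambda$. Taking $v=-h'$ and dropping the term $\lambda\|g+h'\|_\cH^2$,
we get
\begin{equation}\label{eq:basic}
\|h'\|_\lambda^2+\frac1N\sum_i\tau_iD_i(h')+\lambda\|h'\|_\cH^2
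+\|h'-h\|_\lambda^2\le\|h\|_\lambda^2+r^2 .
\end{equation}

We first check that \eqref{eq:E2} applies to $h'$. Since $\ell$ is
$1$-Lipschitz and $N^{-1}\sum_iq_i\le T$, the second term in \eqref{eq:basic} is
at least $-(\sigma+\sqrt T)\|h'\|_\lambda$. Using $\sigma\le r\sqrt N$ and
Lemma~\ref{lem:weights}, we obtain
\[
\|h'\|_\lambda\le\sigma+\sqrt T+\|h\|_\lambda+r\le N^2r .
\]

Let $(G_j)$ be independent standard Gaussian variables and
$v=\sqrt{\pi/2}\sum_jG_jv_j$. Then $\E_G|v_i|=\sqrt{q_i}$ and
$\E_G\|v\|_\lambda^2\le2T$. Inequality \eqref{eq:E2} holds for every realization
of $v$. Averaging it gives
\begin{equation}\label{eq:avg}
\frac1N\sum_i\tau_iD_i(h')\ge\frac1{AN}\sum_{i\in\cC}\tau_i\,m(h_i'-e_i)
-\eta\big(2T+\|h'\|_\lambda^2\big)-Cr^2 .
\end{equation}

For $i\in\cC$ and $z\in\R$, we claim that
\[
\tau_i\,m(z)+(h_i-z)^2\ge h_i^2/8 .
\]
If $|z|\le|h_i|/2$, the second term suffices. Otherwise, since
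$\tau_i\ge\sigma$ and $\tau_i\ge|h_i|/4$, we have
$\tau_im(z)\ge\min(z^2,\tau_i|z|)\ge h_i^2/8$. With $z=h_i'-e_i$, the claim
gives
\[
\tau_i\,m(h_i'-e_i)+2(h_i-h_i')^2\ge h_i^2/8-2e_i^2 .
\]
We also have $\|h'\|_\cH^2+\|h'-h\|_\cH^2\ge\|h\|_\cH^2/2$. Together with
Lemma~\ref{lem:weights}, this yields
\begin{align*}
\frac1{AN}\sum_{i\in\cC}\tau_i\,m(h_i'-e_i)+\lambda\|h'\|_\cH^2+\|h'-h\|_\lambda^2
&\ge\frac1{16A}\Big(\frac1N\sum_{i\in\cC}h_i^2+\lambda\|h\|_\cH^2\Big)-r^2\\
&\ge185\,\eta\,\|h\|_\lambda^2-2r^2 .
\end{align*}
Insert this bound, \eqref{eq:avg} and the bound on $T$ into \eqref{eq:basic}.
We get
\[
(1-\eta)\|h'\|_\lambda^2\le(1-145\eta)\|h\|_\lambda^2+Cr^2 .
\]
Hence $\|h'\|_\lambda\le(1-72\eta)\|h\|_\lambda+Cr$.
\end{proof}

At the start, $\|\hat f_0-g\|_\lambda^2\le(1+\lambda)\|g\|_\cH^2\le2r^2/\lambda\le N^2r^2$.
If $C_0$ is large enough, Lemma~\ref{lem:contract} shows by induction that
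$\|\hat f_t-g\|_\lambda\le Nr$ for all $t$. It then gives
$\|\hat f_t-g\|_\lambda\le Cr$ for $t\ge200A\log N$.

It remains to return to the original inputs. Let
\[
\|v\|_\circ^2=\|v\|_N^2+\lambda\|v\|_\cH^2,\qquad
\omega=N_o/(\lambda N)\le1/C_0 .
\]
For every $x$ we have
$v(x)^2\le\|v\|_\cH^2\le\lambda^{-1}\min(\|v\|_\circ^2,\|v\|_\lambda^2)$.
Therefore
\begin{equation}\label{eq:norms}
(1+\omega)^{-1}\|v\|_\circ^2\le\|v\|_\lambda^2\le(1+\omega)\|v\|_\circ^2 .
\end{equation}
Thus $\|\hat f_t-g\|_\circ\le Cr$, and the triangle inequality gives the
conclusion of Theorem~\ref{thm:main} on $\Omega$.

\subsection{Control of the stochastic event}

\begin{Proposition}
If $C_0$ is large enough, $\Omega$ holds with probability at least $1-e^{-u}$,
simultaneously for all choices of the adversary.
\end{Proposition}

\begin{proof}
We begin with the original sample. Let
$\cB=\{(v(X_i))_{i\le N}:\|v\|_\circ\le1\}$. Write
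$v(X_i)=\langle v,z_i\rangle_\circ$, where
$z_i=(\hat\Sigma+\lambda)^{-1}K(X_i,\cdot)$ and $\hat\Sigma$ is the empirical
covariance operator on $\cH$. Then $\|z_i\|_\circ^2\le1/\lambda$ and
$\sum_i\|z_i\|_\circ^2=N\hat d_\lambda$. The Gaussian mean-width of $\cB$ is
thus at most $(N\hat d_\lambda)^{1/2}$. By Lemma~\ref{lem:entropy}, the set
$\cB$ satisfies the hypotheses of Lemma~\ref{lem:process} with $\varrho=1$,
$M=\lambda^{-1/2}$ and $E=C\log N$. For deviation parameters up to $u+C\log N$,
the bound of Lemma~\ref{lem:process}(b) is therefore at most
$\delta=C/\sqrt{C_0}$.

Apply Lemma~\ref{lem:process}(b), with deviation parameter $u+3$, to the
functions
\[
z\mapsto\big(\mathbf 1_{|W_i|>\sigma}-\bP(|W_i|>\sigma)\big)|z| .
\]
By homogeneity, for all $v\in\cH$,
\begin{equation}\label{eq:s1}
\frac1N\sum_i\mathbf 1_{|W_i|>\sigma}\,v(X_i)^2\le(1/4+\delta)\|v\|_\circ^2 .
\end{equation}

Next let $\xi_i(z)$ be the centered version of
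$\ell(W_i+e_i-z)-\ell(W_i+e_i)$. Let $r_j=2^jr$ for
$0\le j\le\lceil\log_2(2N^2)\rceil$. Apply both parts of
Lemma~\ref{lem:process} to $z\mapsto\xi_i(r_jz)/r_j$, with deviation parameter
$u+j+3$. For all $v$ and all $h$ with $\|h\|_\circ\le r_j$, we obtain
\begin{equation}\label{eq:s2}
\Big|\frac1N\sum_i\big(\sigma+|v(X_i)|\big)\xi_i(h(X_i))\Big|
\le\delta r_j\|v\|_\circ+Cr_jr\sqrt{1+j}
\le\delta r_j\|v\|_\circ+\frac{\eta}{64}r_j^2+Cr^2 .
\end{equation}
The last step uses $2^j\sqrt{1+j}=o(4^j)$. The failure probabilities add up to
less than $e^{-u}$.

Let $\|h\|_\lambda\le N^2r$. By \eqref{eq:norms} there is an admissible $j$ with
$\|h\|_\circ\le r_j$ and $r_j^2\le r^2+8\|h\|_\lambda^2$. By
Assumption~\ref{ass:noise}, the mean removed in the definition of $\xi_i(z)$ is
at least $A^{-1}m(z-e_i)-A\,m(e_i)$. Moreover
\[
\frac1N\sum_i\big(\sigma+|v(X_i)|\big)m(e_i)
\le\|e\|_N^2+\|v\|_N\|e\|_N\le r^2+r\|v\|_\circ .
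\]

We now account for the adversary. By \eqref{eq:s1} and \eqref{eq:norms}, the
left side of \eqref{eq:E1} is at most
$\big((1/4+\delta)(1+\omega)+\omega\big)\|v\|_\lambda^2$. This proves
\eqref{eq:E1} for large $C_0$. In the left side of \eqref{eq:E2}, each removed
or added point $x$ contributes at most $N^{-1}(\sigma+|v(x)|)|h(x)|$ in absolute
value. By Cauchy--Schwarz, the total change is at most
\[
2\omega\|v\|_\lambda\|h\|_\lambda
+\sigma\sqrt{N_o/N}\big(\|h\|_\circ+\|h\|_\lambda\big)
\le2\omega\|v\|_\lambda\|h\|_\lambda+3r\|h\|_\lambda .
\]
Restricting the non-negative sum on the right of \eqref{eq:E2} to $\cI$ only
decreases it. Hence \eqref{eq:E2} holds with the error term
\[
\delta r_j\|v\|_\circ+\frac{\eta}{64}r_j^2+Cr^2+Ar\|v\|_\circ
+2\omega\|v\|_\lambda\|h\|_\lambda+3r\|h\|_\lambda .
\]
For large $C_0$, Young's inequality bounds this by
$\eta(\|v\|_\lambda^2+\|h\|_\lambda^2)+Cr^2$.
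\end{proof}

\section{Proofs of Theorem~\ref{thm:random} and Proposition~\ref{prop:svm}}

\subsection{Proof of Theorem~\ref{thm:random}}

By Lemma~\ref{lem:sst} and \eqref{eq:lambda}, with probability at least
$1-e^{-u}$ we have $\|v\|_{L_2}\le C\|v\|_\circ$ for all $v\in\cH$. By
Theorem~\ref{thm:main}, $\|\hat f_t-g\|_\circ\le Cr$ with the same probability.
It remains to compare $\hat d_\lambda$ with $d_\lambda$.

Let $k_0$ be the number of eigenvalues $\lambda_k$ larger than $\lambda$. Let
$\Pi$ be the projection of $\cH$ onto the orthogonal complement of the
corresponding eigenvectors of the covariance operator. By Ky Fan's principle,
\[
\hat d_\lambda\le k_0+\frac1{\lambda N}\sum_i\|\Pi K(X_i,\cdot)\|_\cH^2 .
\]
The summands lie in $[0,1]$ and have mean $\sum_{k>k_0}\lambda_k$. By Chernoff's
bound, their sum is at most $2N\sum_{k>k_0}\lambda_k+u$ with probability at
least $1-e^{-u}$. Then $\hat d_\lambda\le2d_\lambda+1$.\qed

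\subsection{Proof of Proposition~\ref{prop:svm}}

Take $K(x,y)=\mathbf 1_{x=y}$ on $\{0,\dots,N\}$ and $f^*=R\mathbf 1_{\{0\}}$.
Give the point $0$ the mass $\kappa=\min(1/2,\sqrt R/(6N))$, and spread the rest
uniformly on the other points. The value $\hat f(x)$ minimizes
$z\mapsto\sum_{X_i=x}\rho(Y_i-z)+N\lambda z^2$. Suppose that the risk is smaller
than $1/100$.

Let $\zeta(y)$ be the minimizer when there is a single observation $y$. The
function $\zeta$ is odd and non-decreasing. Each $x\ne0$ is observed exactly
once with probability at least $1/(2e)$. Hence, for $y\ge1$,
\[
\frac1{100}\ge\frac{\E\zeta(W)^2}{4e}
\ge\frac{\zeta(y)^2\,\bP(|W|\ge y)}{4e}\ge\frac{\zeta(y)^2}{8ey}.
\]
So $\zeta(y)\le\sqrt y/2$. The number $2N\lambda\zeta(y)$ is a subgradient of
$\rho$ at $y-\zeta(y)\ge y/2$. Taking $y=4(1+|z|)$, we see that the right
derivative of $\rho$ satisfies
\begin{equation}\label{eq:slope}
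\rho'(z)\le2N\lambda\sqrt{1+|z|}\qquad\text{for all }z\in\R .
\end{equation}
If $\hat f(0)>0$, the optimality condition gives
$2N\lambda\hat f(0)\le\sum_{X_i=0}\rho'(Y_i)$. Since $\E|W|^{1/2}=\sqrt2$, it
follows that $\E\hat f(0)_+\le3N\kappa\sqrt R\le R/2$. The risk is then at least
$\kappa R^2/4\ge1/24$, a contradiction.

For the absolute loss, take $\kappa=\min(1/2,R/(2N))$. Inequality
\eqref{eq:slope} at $z=0$ gives $2N\lambda\ge1$. Hence
$\E\hat f(0)_+\le N\kappa\le R/2$, and the risk is at least
$\kappa R^2/4\ge1/8$ when $N\le R^3$.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{First part.} Let $F=\{\langle t,\cdot\rangle:\|t\|_1\le R\}$. Define
the antisymmetric function
\[
\Gamma(f,g)=\frac1N\sum_i\big(\sigma+|f-g|(X_i)\big)
\big[\ell(Y_i-f(X_i))-\ell(Y_i-g(X_i))\big],
\]
and let $\hat f\in\argmin_{f\in F}\max_{g\in F}\Gamma(f,g)$. Let $\xi_i(z)$ be
the centered version of $\ell(W_i-z)-\ell(W_i)$. Write $h=f-f^*$ and
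$h_i=h(X_i)$. Since $(\sigma+|z|)m(z)\ge z^2$,
\[
\Gamma(f,f^*)\ge\frac{\|h\|_N^2}{A}
-\sigma\Big|\frac1N\sum_i\xi_i(h_i)\Big|
-\Big|\frac1N\sum_i|h_i|\xi_i(h_i)\Big| .
\]
For $u\ge1$, put
\[
r_1^2=R\sigma\sqrt{\frac{\log2p+u}{N}},\qquad
r_2^2=R^2\,\frac{\log(2p)\log^3N+u}{N}.
\]
Condition on the inputs. The set of vectors $(h_i)$ has Gaussian mean-width at
most $CR\sqrt{N\log2p}$. By Lemma~\ref{lem:process}(a), the second term is at
most $Cr_1^2$. For the third term, apply Lemma~\ref{lem:process}(b) to the
$O(\log N)$ subsets where $\|h\|_N\le2^jR/\sqrt N$. By Lemma~\ref{lem:entropy}
we can take $M=2R$ and $E=C\log(2p)\log N$. This bounds the third term by
$Cr_2(\|h\|_N+r_2)$.

Thus, with probability at least $1-e^{-u}$, for all $f\in F$,
\[
\Gamma(f,f^*)\ge\frac{\|f-f^*\|_N^2}{2A}-C(r_1^2+r_2^2).
\]
By antisymmetry,
$\Gamma(\hat f,f^*)\le\max_g\Gamma(f^*,g)\le C(r_1^2+r_2^2)$. Therefore
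$\|\hat f-f^*\|_N^2\le C(r_1^2+r_2^2)$. Lemma~\ref{lem:sst} transfers this bound
to $L_2$. Since $\hat f$ does not depend on $u$, we conclude by integrating over
$u$.

\paragraph{Second part.} Let $\psi$ be the odd function equal to
$\min(z,(6R-z)_+)$ for $z\ge0$. It is $1$-Lipschitz. For $|z|\le2R$, the product
$z(\psi(W+z)-\psi(W))$ equals $z^2$ if $|W|\le R$, and is at least $-z^2$
otherwise. By symmetry $\E\psi(W)=0$. Hence, for $|z|\le2R$,
\[
\E\,z\psi(W+z)\ge z^2/2,\qquad \E\,\psi(W+z)^2\le2z^2+2\sigma_{6R}^2 .
\]
Define $t_i$ and $\nabla_i$ recursively. Let $t_i$ be the average of the $2p$
vertices $v$ of the $\ell_1$ ball of radius $R$, with weights proportional to
$\exp(-\alpha\sum_{j<i}\langle\nabla_j,v\rangle)$, and let
$\nabla_i=-\psi(Y_i-\langle t_i,X_i\rangle)X_i$. The standard regret bound for
exponential weights is
\[
\sum_i\langle\nabla_i,t_i-t^*\rangle\le\frac{\log2p}{\alpha}
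+\frac{\alpha R^2}{2}\sum_i\|\nabla_i\|_\infty^2 .
\]
Let $S=\sum_i\E\langle t_i-t^*,X_i\rangle^2$. Taking expectations gives
\[
S/2\le\alpha^{-1}\log2p+\alpha R^2(S+N\sigma_{6R}^2).
\]
Choose $\alpha=\min\big(1/(4R^2),\sqrt{\log(2p)/N}/(R\sigma_{6R})\big)$. The
vector $t_i$ is independent of $X_i$, so by Jensen's inequality the average of
the $t_i$ has risk at most $S/N$. This is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:hard}}

We hide a planted clique among the observations whose response is unusually
large. Most of these responses are due to the noise. A few are due to $f^*$, and
those correspond to the vertices of the clique.

By scaling, let $R=1$. We may assume that $\varepsilon\le1\le b$. Constants may
now depend on $b$ and $\varepsilon$. Suppose that a polynomial-time estimator
violates the bound for infinitely many $N$, and consider only such $N$, taken
large.

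Let $X$ be the first basis vector with probability $1/N$ and $0$ otherwise, and
let $t^*$ be plus or minus that vector. This example shows that
$\mathcal R(\hat f)\ge1/(4N)$ for every estimator. A violation is thus possible
only if
\begin{equation}\label{eq:case}
\sigma_1^2>N^{\varepsilon-1},\qquad\text{and then}\qquad
\mathcal R(\hat f)\le2N^{-\varepsilon}\sigma_1/\sqrt N .
\end{equation}

\subsection{A shifted copy of the noise hidden in the noise}

\begin{Lemma}\label{lem:hide}
Let $L=\lceil b\log_2N\rceil$. There are $a\in(0,1)$ and $\kappa\in(0,1/20)$,
with $\kappa a^2\ge c\,\sigma_1^2/\log^4N$, such that the following holds. If
$\nu$ is the law of $H(z)=a\sum_{l=1}^L2^{-l}z_l$ for $z$ uniform in
$\{0,1\}^L$, then
\[
\int\big(\kappa\,\nu*\varphi-\varphi/2\big)_+\le N^{-2}.
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:case}, $2\int_{1/N}^1y^2\varphi(y)\,dy\ge\sigma_1^2/2$. So there is
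$y_0\in[1/N,1]$ with $y_0^3\varphi(y_0)\ge\sigma_1^2/(4\log N)$. Put
\[
B=(b+3)\log N,\qquad a=y_0/B,\qquad\kappa=a\varphi(y_0)/6 .
\]
The lower bound on $\kappa a^2$ follows. Since $2y_0\varphi(y_0)\le1$, we have
$\kappa\le1/(12B)$.

The law $\nu$ is uniform on a grid of $2^L$ points with step $a2^{-L}$. By
unimodality, $\nu*\varphi\le1/a+2^{1-L}\varphi(0)\le3/a$. Hence
$\kappa\,\nu*\varphi(y)\le\varphi(y)/2$ for $|y|\le y_0$.

Let $\Lambda(y)=\log(\varphi(0)/\varphi(y))$. This is a concave function of
$y^2$ that vanishes at $0$. For $|y|\ge y_0$ we therefore have
\[
\Lambda(|y|-a)\ge(1-a/|y|)^2\Lambda(y)\ge\min\big(\Lambda(y),B|y|/y_0\big)-2 .
\]
It follows that
\[
\nu*\varphi(y)\le\varphi(|y|-a)\le e^2\varphi(y)+e^2\varphi(0)e^{-B|y|/y_0}.
\]
We have $\kappa e^2\le1/2$, and the last term has integral at most $N^{-2}$ over
$|y|\ge y_0$.
\end{proof}

By \eqref{eq:case}, $\kappa a^2N\ge N^{\varepsilon/2}$. Let $n$ be a multiple of
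$L$ in $[2\kappa N,3\kappa N]$, and put
\[
\gamma=n^{-1/2}N^{-\varepsilon/8},\qquad\theta=\kappa\gamma,\qquad
J=\lfloor1/a\rfloor .
\]
These choices give
\begin{equation}\label{eq:param}
\begin{gathered}
N^{\varepsilon/2}\le n\le N/3,\qquad\gamma n\ge N^{\varepsilon/8},\qquad
J\le\sqrt N,\qquad J\theta\le\kappa,\\
J\theta a^2\ge c\,\sigma_1N^{-1/2-\varepsilon/8}/\log^2N .
\end{gathered}
\end{equation}

\subsection{The regression problem}

Split $\{1,\dots,n\}$ into $L$ groups of equal size. Let $S^1,\dots,S^J$ be
independent random subsets of $\{1,\dots,n\}$, each containing every element
independently with probability $\gamma$. Let $S^j_l$ be the part of $S^j$ in
group $l$.

Let $\bU$ be the uniform law of $x=(x^1,\dots,x^J)\in(\{-1,1\}^n)^J$. For
$j\le J$, define a law $P_j$ on pairs $(x,H)$ as follows. Draw $z$ uniformly in
$\{0,1\}^L$, draw $x$ from $\bU$, set $x^j$ to $1$ on $S^j_l$ for every $l$ with
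$z_l=1$, and let $H=H(z)$. Put
\[
P=(1-J\theta)\,\bU\otimes\delta_0+\theta\sum_{j\le J}P_j .
\]

By Chernoff's bound and \eqref{eq:param}, with probability $1-o(1)$ all the sets
$S_l^j$ have at least $N^{\varepsilon/9}$ elements. We work on this event. Fix
$k=k(b,\varepsilon)$ so large that $\binom{|S^j_l|}{k}\ge N^{2b+4}$ for large
$N$.

The feature vector $X$ lists all products of $k$ distinct coordinates of $x$,
padded with zeros to length $p=N^{2k}$. We regard functions of $X$ as functions
of $x$. Let $g_{jl}$ be the average of those products that involve only
coordinates of $x^j$ in $S_l^j$, and put
\[
f^*=a\sum_{j\le J}\sum_{l\le L}2^{-l}g_{jl}=\langle t^*,X\rangle .
\]
Then $\|t^*\|_1\le aJ\le1$ and $\|t^*\|_\infty\le N^{-2b-4}$.

Under $P_j$, we have $g_{jl}=1$ when $z_l=1$. In all other cases $g_{jl}$ is an
average of at least $N^{2b+4}$ orthonormal functions. By the triangle
inequality,
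\begin{equation}\label{eq:approx}
\|f^*(x)-H\|_{L_2(P)}\le N^{-b-2}.
\end{equation}
Shifting $\varphi$ by $y$ changes it by at most $|y|\varphi(0)$ in total
variation. Hence $N$ independent copies of $(x,H+W)$ are within total variation
$1/N$ of a true regression sample with target $f^*$.

Run the estimator on $N$ copies of $(x,H+W)$. By \eqref{eq:case},
\eqref{eq:param}, \eqref{eq:approx} and Markov's inequality, with probability
$1-o(1)$,
\[
P(\hat f-H)^2\le N^{-\varepsilon/2}J\theta a^2 .
\]
Let $D=\{x:\hat f(x)\ge a/4\}$. Under $P_j$ we have $H\ge a/2$ with probability
$1/2$. Therefore
\[
P(\hat f-H)^2\ge\frac{a^2}{16}\Big(\frac{\bU(D)}2
+\theta\sum_j\big(\tfrac12-P_j(D)\big)_+\Big).
\]
So $P_j(D)\ge1/4$ for all but a fraction $64N^{-\varepsilon/2}$ of the indices
$j$. If $j_0$ is a uniform index independent of everything else, then with
probability $1-o(1)$
\begin{equation}\label{eq:detect}
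\bU(D)\le16N^{-\varepsilon/2}\qquad\text{and}\qquad P_{j_0}(D)\ge1/4 .
\end{equation}

\subsection{The reduction}

We are given a graph on $3n$ vertices. Under the null hypothesis it is
$G(3n,1/2)$. Under the alternative, each vertex joins a planted clique
independently with probability $\gamma$.

Split the vertices into $n$ columns, $n$ training rows and $n$ test rows. Each
row gives a vector in $\{-1,1\}^n$ that records its edges to the columns. Under
the null, these vectors are i.i.d.\ uniform. Under the alternative, let $S$ be
the set of columns in the clique. Given $S$, the vectors are i.i.d. Each one is
uniform with probability $1-\gamma$, and otherwise it is uniform outside $S$ and
equal to $1$ on $S$.

Draw $j_0$ uniformly, and draw the sets $S^j$ for $j\ne j_0$. The unknown set
$S$ plays the role of $S^{j_0}$. To \emph{lift} a row, draw $z$ uniformly and
resample the groups $l$ with $z_l=0$. Use the result as $x^{j_0}$, draw the
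other blocks uniformly, and set $H=H(z)$. Under the alternative, the pair
$(x,H)$ has law
\[
(1-\gamma)\,\bU\otimes\nu+\gamma P_{j_0}.
\]
Under the null, $x$ has law $\bU$.

Let $\chi=(1-J\theta)\varphi-\kappa(1-\gamma)\,\nu*\varphi$. Generate each of
$N$ observations as follows.
\begin{itemize}
\item With probability $\kappa$, lift an unused training row and output
$(x,H+W)$.
\item For each $j\ne j_0$, with probability $\theta$, draw $(x,H)$ from $P_j$
and output $(x,H+W)$.
\item With the remaining probability, which equals $\int\chi$, output
$x\sim\bU$ and an independent response with density proportional to $\chi_+$.
\end{itemize}
Since $n\ge2\kappa N$, the training rows run out with probability $o(1)$. If
they do, we use uniform vectors in their place.

Consider the alternative. If $\chi$ were non-negative, each observation would
have exactly the law of $(x,H+W)$ under $P$. By Lemma~\ref{lem:hide},
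$\int\chi_-\le N^{-2}$, so the whole sample is within total variation $o(1)$ of
that law. Given $S^1,\dots,S^J$, that law does not depend on $j_0$. Running the
estimator on the sample therefore produces a set $D$ that satisfies
\eqref{eq:detect} with probability $1-o(1)$.

Lift the $n$ test rows, and let $Z$ be the number of them that fall in $D$. Let
$Z'$ be the same count for $n$ fresh points drawn from $\bU$. We accept if
$Z>Z'$. Under the null, $Z$ and $Z'$ are i.i.d.\ given $D$, so we accept with
probability at most $1/2$. Under the alternative, condition on $j_0$, on the
sets $S^j$ and on a set $D$ satisfying \eqref{eq:detect}. Then
\[
\E(Z-Z')=n\gamma\big(P_{j_0}(D)-\bU(D)\big)\ge n\gamma/5,\qquad
\mathrm{Var}(Z-Z')\le n\big(32N^{-\varepsilon/2}+\gamma\big).
\]
We have $n\gamma^2=N^{-\varepsilon/4}$ and $n\gamma\to\infty$. By Chebyshev's
inequality, we accept with probability $1-o(1)$.

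With probability $1-o(1)$ the clique has at most
$6\gamma n\le(3n)^{1/2-\varepsilon/9}$ vertices. Hence, for some fixed clique
size below this bound, the two acceptance probabilities differ by at least
$1/2-o(1)$. All the random choices of the reduction, including the responses,
are independent of the graph. By averaging we can fix them, together with the
randomness of the estimator, without decreasing this difference. What remains is
a Boolean circuit of size polynomial in $N$, and so polynomial in $n$ by
\eqref{eq:param}. This contradicts Conjecture~\ref{conj:pc}.\qed

\section{Supplementary lemmas}\label{app:supp}

\begin{Lemma}\label{lem:examples}
The two examples following Assumption~\ref{ass:noise} satisfy it.
\end{Lemma}

\begin{proof}
Let $\Phi(z)=\E[\ell(W_i+z)-\ell(W_i)]$. In both cases $\Phi$ is convex and
$1$-Lipschitz, and $\Phi(0)=\Phi'(0)=0$. For the Huber loss,
$\Phi''(z)=\bP(|W_i+z|<2\sigma)/(2\sigma)$ almost everywhere. This lies in
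$[3/(8\sigma),1/(2\sigma)]$ for $|z|<\sigma$. For the quantile loss,
$\Phi''(z)$ is the density of $W_i$ at $-z$. Integrating twice gives the bounds
for $|z|\le\sigma$. For $|z|>\sigma$, the lower bound follows from convexity and
the upper bound from the Lipschitz property.
\end{proof}

Let $\mathcal N_\infty(\cB,\epsilon)$ be the covering number of
$\cB\subset\R^N$ for the supremum norm. Let
$w(\cB)=\E\sup_{h\in\cB}\langle G,h\rangle$ be its Gaussian mean-width. The
proof of part (b) below is the chaining argument of Rudelson and Vershynin
\cite{rv}.

\begin{Lemma}\label{lem:process}
Let $\xi_1,\dots,\xi_N$ be independent random $2$-Lipschitz functions on $\R$,
with $\xi_i(0)=0$ and $\E\xi_i(z)=0$ for all $z$. Let $0\in\cB\subset\R^N$
satisfy $N^{-1}\sum_ih_i^2\le\varrho^2$ for all $h\in\cB$. For $u\ge1$, each of
the following holds with probability at least $1-2e^{-u}$.
\begin{enumerate}
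\item[(a)] $\sup_{h\in\cB}\big|N^{-1}\sum_i\xi_i(h_i)\big|
\le C\big(w(\cB)/N+\varrho\sqrt{u/N}\big)$.
\item[(b)] If $\cB\subset[-M,M]^N$ and
$\log\mathcal N_\infty(\cB,\epsilon)\le EM^2/\epsilon^2$ for all $\epsilon>0$,
with $E\ge1$, then
\[
\sup_{v,h\in\cB}\Big|\frac1N\sum_i|v_i|\,\xi_i(h_i)\Big|
\le C\varrho M\,\frac{\sqrt E\log N+\sqrt u}{\sqrt N}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We use a standard fact \cite[Theorems 8.1.6, 8.5.5 and 8.6.1]{ver}. If a process
has sub-Gaussian increments for a metric $d$, then with probability at least
$1-2e^{-u}$ its oscillation is at most $C(\gamma_2+\sqrt u\,\mathrm{diam})$.
Here Talagrand's functional $\gamma_2$ is at most a constant times Dudley's
entropy integral. When $d$ is Euclidean, it is also at most a constant times the
Gaussian mean-width.

By Hoeffding's inequality, the process in (a) has sub-Gaussian increments for
$C\|h-h'\|_2/N$. This proves (a).

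For (b), let $d=\max(\|v-v'\|_\infty,\|h-h'\|_\infty)$. We have
\[
\big||v_i|\xi_i(h_i)-|v_i'|\xi_i(h_i')\big|\le2d\,(|h_i|+|v_i'|).
\]
So the process is almost surely $4\varrho$-Lipschitz for $d$. By Hoeffding's
inequality, it also has sub-Gaussian increments for $C\varrho d/\sqrt N$.
Replace $\cB^2$ by an $M/\sqrt N$-net of log-cardinality at most $CEN$ that
contains $0$. This costs $4\varrho M/\sqrt N$. The entropy integral of the net
for $d$ is at most
\[
CM\sqrt E+C\int_{M/\sqrt N}^{2M}\frac{M\sqrt E}{\epsilon}\,d\epsilon
\le CM\sqrt E\log N .\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:entropy}
Let $z_1,\dots,z_N$ have norm at most $M$ in a Hilbert space. Then
$\cB=\{(\langle v,z_i\rangle)_i:\|v\|\le1\}$ satisfies
$\log\mathcal N_\infty(\cB,\epsilon)\le CM^2\log N/\epsilon^2$.

Let $X_1,\dots,X_N\in[-1,1]^p$. Then every subset $\cB$ of
$\{(\langle t,X_i\rangle)_i:\|t\|_1\le M\}$ satisfies
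$\log\mathcal N_\infty(\cB,\epsilon)\le CM^2\log(2p)\log N/\epsilon^2$.
\end{Lemma}

\begin{proof}
The dual Sudakov inequality \cite[Section 3.3]{lt} bounds the first entropy by
$C(\E\max_i|\langle G,z_i\rangle|)^2/\epsilon^2$, where $G$ is a standard
Gaussian vector in the span of the $z_i$. The second bound is Maurey's argument.
Write $t$ as the mean of a random vertex of the $\ell_1$ ball. By Hoeffding's
inequality, some average of $j=\lceil CM^2\log N/\epsilon^2\rceil$ vertices
approximates all the $\langle t,X_i\rangle$ within $\epsilon/2$. There are at
most $(2p)^j$ such averages.
\end{proof}

\begin{Lemma}[{\cite[Theorem 1]{sst}, applied to the squared loss}]\label{lem:sst}
Let $F$ be a class of functions bounded by $1$. Suppose that
$\E\sup_{h\in F}|N^{-1}\sum_i\epsilon_ih(x_i)|\le\sqrt{V/N}$ for all
$x_1,\dots,x_N$, where the $\epsilon_i$ are Rademacher variables. Then, for
i.i.d.\ inputs and with probability at least $1-e^{-u}$, every $h\in F$
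satisfies
\[
\|h\|_{L_2}^2\le2\|h\|_N^2+C\,\frac{V\log^3N+u}{N}.
\]
One can take $V=1$ for the unit ball of $\cH$, and $V=2\log2p$ for the unit
$\ell_1$ ball.
\end{Lemma}

\end{document}
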